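# Higher-Order Multistar Inequalities for the Vehicle Routing Problem with Transhipment Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baldacci, Ngueveu and Wolfler Calvo showed that the LP-relaxation of the Set Partitioning (SP) formulation of the Vehicle Routing Problem with Transhipment Facilities implies a weak form of the multistar inequalities. This paper places the full multistar inequalities at order 1 of a hierarchy whose members of order $k$ are certified by polynomials of degree $k$ in the vehicle load. Each route relaxation has its own hierarchy, and its SP relaxation implies every order. For $q$-∗routes, and for $ng$-∗routes with bounded neighbourhoods, separation takes time polynomial in $k$ and the input size.

The main result is a converse. A point satisfying the inequalities of order $O(\varepsilon^{-1}\log(1/(\varepsilon\theta)))$ dominates a nonnegative combination of routes of the same relaxation that exceed the capacity by a factor at most $1+\varepsilon$ and deliver all but a fraction $\theta$ of its demand. This order depends neither on the number of nodes nor on the capacity. For $q$-∗routes it is optimal up to a constant factor when $\theta\le\varepsilon\le1/30$. In contrast, the knapsack large multistar and rounded capacity inequalities together can leave $4/9$ of the demand undeliverable by $q$-∗routes at 25% overload, even with unit demands and no facilities.

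**Keywords:** *transhipment facilities, multistar inequalities, set partitioning, projection*

## 1 Introduction

Many distribution systems reach a customer in one of two ways. Either a vehicle from the central depot calls on the customer, or it leaves the order at a facility that completes the delivery. Baldacci, Ngueveu and Wolfler Calvo (2017), hereafter BNW, modelled these decisions as the Vehicle Routing Problem with Transhipment Facilities (VRPTF). Without facilities it is the Capacitated Vehicle Routing Problem (CVRP).

BNW give a two-index formulation and an SP formulation, and their Theorem 3 connects the two. It states that the LP-relaxation of SP, with elementary routes, satisfies the connectivity inequalities, the fractional capacity inequalities, and the multistar inequalities with one term halved. Their Theorem 4 separates the multistar inequalities in polynomial time, under a condition on the support of the point.

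These inequalities are necessary for a point to come from routes. We look for stronger inequalities that remain tractable and are also approximately sufficient.

### 1.1 Literature review

The closest results concern the CVRP. Gouveia (1995) obtained multistar inequalities by projecting a one-commodity flow model. Letchford et al. (2002) introduced the knapsack large multistar (KLM) inequalities, and Letchford and Salazar-González (2006) proved that the elementary SP relaxation implies them. The same authors later gave multi-commodity formulations that imply the KLM inequalities in pseudo-polynomial time (2015), and further pseudo-polynomial relaxations (2019). Dollevoet et al. (2025) interpolate between arc and route formulations by means of partial paths.

Capacity can be imposed exactly by using one copy of the network for each load value (see Pessoa et al. 2008). Rounding the demands in the usual way reduces this to $O(n/\varepsilon)$ copies for $n$ customers and overload $\varepsilon$. Yarkony et al. (2026) aggregate and refine such networks adaptively and prove finite convergence. There are also approximation schemes for length-bounded flows (see Altmanová et al. 2019) and a near-linear-time approximation algorithm for restricted shortest paths (Ashvinkumar 2026). We therefore do not claim that approximate treatment of capacity in polynomial time is new.

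Three of our tools are borrowed:

- Restricting the potentials of a dynamic program to a small function space is standard in approximate dynamic programming (de Farias and Van Roy 2003) and in moment methods for control (Lasserre et al. 2008).
- Turning moments into a nonnegative density by a polynomial kernel is classical (see Weiße et al. 2006).
- Deriving distributions with equal moments from best polynomial approximation is a lower-bound technique from statistics (see Cai and Low 2011).

### 1.2 Contributions of this paper

We define multistar inequalities of order $k$ and prove the following.

a) The SP relaxation implies every order (Theorem 1). Order 1 contains the full multistar inequalities, even for non-elementary routes. This strengthens Theorem 3 of BNW. The order-1 statement carries the result of Letchford and Salazar-González (2006) over to the VRPTF.

b) Order $k$ can be separated in time polynomial in $k$, the input size, and the size of the load-free network that defines the route relaxation (Theorem 2).

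c) Conversely, order $k$ guarantees a decomposition into routes of the same relaxation, with overload $\varepsilon$, that loses at most a fraction $800\varepsilon^{-2}e^{-\varepsilon k/8}$ of the demand (Theorem 3). This is the main result. We know of no earlier guarantee of this kind in which the number of load commodities is independent of both the number of nodes and the capacity.

d) For $q$-∗routes, the KLM and rounded capacity inequalities give no such guarantee (Proposition 1), and the exponent $\varepsilon k$ in (c) is optimal up to a constant factor for $\varepsilon\le1/30$ (Theorem 4).

Section 2 describes the problem and the route relaxations. Section 3 introduces the inequalities, Section 4 states the converse, Section 5 gives worst-case instances, and Section 6 concludes. All proofs are in the e-companion (Section 7).

## 2 Problem description and route relaxations

Node 0 is the depot, $V_C$ is the set of customers, $V_F$ is the set of facilities, and $V'=V_C\cup V_F$. The edge set $E$ is complete on $\{0\}\cup V'$, with rational costs $r_e\ge0$. A pair $(i,j)\in A$ allows customer $i$ to be assigned to facility $j$ at rational cost $d_{ij}\ge0$. The capacity $Q$ and the demands are integers, with $1\le q_i\le Q$ for customers and $q_i=0$ for other nodes.

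A feasible route is a simple cycle through the depot, possibly $(0,j,0)$, together with an assignment of some unvisited customers to visited facilities. The demand it serves must not exceed $Q$. The VRPTF asks for a cheapest set of routes that serves each customer once and visits each facility at most once.

We write $w=(x,y,z)$, where $x_e$ counts traversals of edge $e$, $y_j$ counts visits to node $j\in V'$, and $z_{ij}$ counts assignments of $i$ to $j$. The cost of $w$ is $\sum r_ex_e+\sum d_{ij}z_{ij}$, and its demand is $q(w)=\sum q_iy_i+\sum q_iz_{ij}$. Solutions satisfy

$$y_i+\sum_{j:(i,j)\in A}z_{ij}=1\quad(i\in V_C),\qquad y_j\le1\quad(j\in V_F).\tag{1}$$

For $S\subseteq V'$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $x(S:i)=\sum_{j\in S}x_{\{i,j\}}$. The *multistar inequalities* (MI) are

$$Q\,x(\delta(S))\ge2\Big(\sum_{i\in S}q_iy_i+\sum_{(i,j)\in A:\,j\in S}q_iz_{ij}+\sum_{i\in V_C\setminus S}q_i\,x(S:i)\Big).\tag{2}$$

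Halving the last sum gives the weak form in Theorem 3 of BNW. Deleting it gives the fractional capacity inequalities.

A *surrogate* is a pair $(q',Q')$ of nonnegative integer customer demands and a positive integer capacity such that $\sum_{i\in T}q'_i\le Q'$ whenever $T\subseteq V_C$ and $\sum_{i\in T}q_i\le Q$. Inequality (2), written for a surrogate, is a *KLM inequality*. The *connectivity inequalities* (CI) of BNW are the case where $Q'=1$ and $q'$ is the unit vector of a customer in $S$.

### 2.1 Route networks

The *basic network* $D_0$ has a source $\sigma$, a sink $\tau$, and, for each $j\in V'$, a block with entry node $j^-$ and exit node $j^+$.

- The block of a customer $j$ is one arc, labelled $y_j$.
- The block of a facility $j$ is an arc labelled $y_j$, followed by one pair of parallel arcs for each $(i,j)\in A$, in series. One arc of the pair is labelled $z_{ij}$ and the other is unlabelled.
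- The *travel arcs* are $(\sigma,j^-)$ and $(j^+,\tau)$, labelled $x_{\{0,j\}}$, and $(i^+,j^-)$ for $i\ne j$, labelled $x_{\{i,j\}}$.

Let $w^a$ be the unit vector of the label of arc $a$, or zero if $a$ has no label. The *load* of $a$ is $\ell_a=q(w^a)$.

A *route network* is a finite digraph $D$ with an incidence-preserving map of its nodes and arcs to those of $D_0$. Exactly one node maps to $\sigma$ and exactly one to $\tau$, and they keep these names. Arcs inherit labels and loads. A *$D$-route* $R$ is a $\sigma$–$\tau$ walk. Its vector $w^R$ is the sum of the vectors of its arcs, and its load is $q(R)=q(w^R)$. We require each route $(0,i,0)$, $i\in V_C$, to be a $D$-route.

Route relaxations arise by attaching memory to the nodes of $D_0$. The load is never part of this memory.

a) $D_q$ records the previously visited node of $\{0\}\cup V'$ and whether the current facility visit has received a customer. It forbids three consecutive visits $i,j,i$ with $i\ne0$, and facility visits with no customer. Its routes of load at most $Q$ are the $q$-∗routes of BNW.

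b) $D_{ng}$ records an $ng$-memory set instead of the previous node, and gives their $ng$-∗routes.

c) $D_{el}$ records all nodes visited and all customers served, and gives the elementary routes.

The networks $D_0$ and $D_q$ have polynomial size. So does $D_{ng}$ when the neighbourhoods have bounded size.

Problem $LSP(D,\bar Q)$ minimizes the cost of $w=\sum_R\xi_Rw^R$ subject to (1). Here $\xi\ge0$ is finitely supported on $D$-routes of load at most $\bar Q$. We denote its value by $z(D,\bar Q)$. The relaxation in Theorem 3 of BNW is $LSP(D_{el},Q)$.

## 3 Multistar inequalities of order $k$

Fix a route network $D$. Let $\lambda^-(v)$ and $\lambda^+(v)$ be the least loads of a $\sigma$–$v$ walk and of a $v$–$\tau$ walk, or $\infty$ if there is none. The *admissible loads* of an arc $a=(v,v')$ are

$$I_a=\{t\in\mathbb Z:\ \lambda^-(v)\le t\le Q-\ell_a-\lambda^+(v')\}.$$

If $t\in I_a$, then both $t$ and $t+\ell_a$ lie in $[0,Q]$.

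**Definition 1** *An inequality $c\cdot w\ge0$ is a multistar inequality of order $k$ for $D$ if there are polynomials $p_v$ of degree at most $k$, one for each node of $D$, such that $p_\sigma=p_\tau=0$ and*

$$p_{v'}(t+\ell_a)-p_v(t)\le c\cdot w^a\qquad\forall a=(v,v'),\ \forall t\in I_a.\tag{3}$$

*The cone of points satisfying all these inequalities is denoted by $C_k(D)$.*

The following lemma gives the corresponding flow model.

**Lemma 1** *A point $w$ lies in $C_k(D)$ if and only if there are numbers $\mu_a(t)\ge0$, $t\in I_a$, such that $w=\sum_{a,t}\mu_a(t)w^a$ and*

$$\sum_{a\text{ entering }v}\ \sum_t\mu_a(t)\,p(t+\ell_a)=\sum_{a\text{ leaving }v}\ \sum_t\mu_a(t)\,p(t)\tag{4}$$

*for every node $v\ne\sigma,\tau$ and every polynomial $p$ of degree at most $k$.*

**Proof.** See Section 7.1. □

Thus order $k$ conserves $k+1$ commodities, namely the moments of the load of degrees $0,\dots,k$. Order 1 conserves vehicles and goods. Order $Q$ conserves each load value separately.

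**Theorem 1** *Let $D$ be a route network.*

*(i) Every nonnegative combination of $D$-routes of load at most $Q$ lies in $C_k(D)$ for all $k$.*

*(ii) The MI inequalities (2) are of order 1 for $D$. Hence every solution of $LSP(D,Q)$ satisfies them.*

*(iii) For every surrogate and every $k$, every solution of $LSP(D_{el},Q)$ satisfies the inequalities of order $k$ for $D_0$ written with the surrogate data. In particular, it satisfies the KLM and CI inequalities.*

**Proof.** See Section 7.1. □

### 3.1 Separation procedure

**Theorem 2** *Given a route network $D$, an order $k$ and a rational point $w$, one can either certify that $w\in C_k(D)$ or find a violated inequality of order $k$. The time is polynomial in $k$, the size of $D$, and the binary encoding lengths of the instance and of $w$.*

**Proof.** See Section 7.2. □

No condition is placed on the support of $w$. If $w$ violates an MI inequality and $k\ge1$, the procedure returns a cut, although not necessarily one of the form (2).

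## 4 Lower bounds based on the SP formulation

The next theorem is the converse of Theorem 1(i). Define

$$\Theta_k(\varepsilon)=800\,\varepsilon^{-2}e^{-\varepsilon k/8}.$$

**Theorem 3** *Let $D$ be a route network, $k\ge1$, $0<\varepsilon\le1$ and $w\in C_k(D)$. There is a nonnegative combination $w'$ of $D$-routes, each of load at most $(1+\varepsilon)Q$, such that*

$$w'\le w\qquad\text{and}\qquad q(w-w')\le\Theta_k(\varepsilon)\,q(w).$$

**Proof.** See Section 7.3. □

The lost fraction is therefore at most $\theta$ once $k\ge(8/\varepsilon)\ln(800/(\varepsilon^2\theta))$.

Equation (4) allows the load distribution to be altered at every node, so one might expect errors to accumulate along a long route. The proof avoids this by convolving all the distributions with one polynomial kernel, which restores exact conservation at every node simultaneously.

Let $LB_k$ be the least cost of a point of $C_k(D)$ that satisfies (1), and let $\kappa=\max_{i\in V_C}2r_{\{0,i\}}/q_i$.

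**Corollary 1** *For $k\ge1$ and $0<\varepsilon\le1$,*

$$z(D,(1+\varepsilon)Q)-\Theta_k(\varepsilon)\,\kappa\sum_{i\in V_C}q_i\ \le\ LB_k\ \le\ z(D,Q).$$

*A feasible dual solution of $LSP(D,Q)$ of value $LB_k$ can be computed in time polynomial in $k$, the size of $D$ and the input size.*

**Proof.** See Section 7.3. □

The triangle inequality is not required. The value $LB_k$ is a lower bound on the VRPTF whenever every feasible route is a $D$-route. Unlike the dual solutions produced by the ascent heuristics of BNW, this one comes with a guarantee on its value.

## 5 Worst-case instances

In this section $V_F=\emptyset$, all demands equal 1, and $D=D_q$. The rounded capacity constraints of BNW then reduce to

$$x(\delta(S))\ge2\lceil|S|/Q\rceil\qquad(S\subseteq V_C).\tag{5}$$

Let $\mathrm{loss}(w,\varepsilon)$ be the infimum of $q(w-w')/q(w)$ over all nonnegative combinations $w'\le w$ of $D_q$-routes of load at most $(1+\varepsilon)Q$.

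**Proposition 1** *For every integer $L\ge19$ there are an instance with $Q=3L+3$ and a point $w$ satisfying (1) such that:*

*(i) $w$ satisfies all KLM inequalities and all inequalities (5);*

*(ii) $w=\sum_R\xi_Rw^R$, with $\xi\ge0$, for elementary routes that may exceed the capacity, and $\sum_R\xi_R\,q(R)\,x^R_e\le Qx_e$ for every edge $e$;*

*(iii) $\mathrm{loss}(w,1/4)\ge4/9$.*

**Proof.** See Section 7.4. □

Property (ii) says that the routes through each edge respect the capacity on average. This is how capacity enters multi-commodity models such as those of Letchford and Salazar-González (2015). By Theorem 3, a single order, independent of $L$, cuts off all these points.

**Theorem 4** *For every $k\ge1$ and $0<\varepsilon\le1/30$ there are an instance and a point $w\in C_k(D_q)$ that satisfies (1), all KLM inequalities and all inequalities (5), with*

$$\mathrm{loss}(w,\varepsilon)\ge\tfrac19e^{-18\varepsilon k}.$$

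**Proof.** See Section 7.4. □

For $0<\theta\le\varepsilon\le1/30$, Theorems 3 and 4 show that the least order guaranteeing loss at most $\theta$ on $D_q$ lies between two positive constant multiples of $\varepsilon^{-1}\log(1/\theta)$. In particular, neither the overload nor the lost demand can be removed from Theorem 3.

## 6 Conclusions

The multistar inequalities are the first level of a hierarchy that approximately describes the projection of the SP relaxation. The order needed for a given accuracy does not depend on the size of the instance, and for $q$-∗routes we determined it up to a constant factor in the range above.

The converse produces routes of the chosen relaxation. It yields elementary routes when applied to $D_{el}$, but that network has exponential size. Our constants are not optimized, separation relies on the ellipsoid method, and we report no experiments. Whether low orders are useful in branch-and-cut remains to be tested.

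# e-companion

## 7 Proofs of statements

We use the following classical facts. For (F1)–(F3) see Rivlin (1990), for (F4) Basu et al. (2006), and for (F5) Grötschel et al. (1988, Chapter 6).

- **(F1)** The Chebyshev polynomial $T_k$ has degree $k$ and satisfies $T_k(\cos\phi)=\cos k\phi$ and $T_k(\cosh\phi)=\cosh k\phi$.
- **(F2)** If $\deg P\le k$ and $|P|\le N$ on an interval of length $b$, then $|P'|\le2k^2N/b$ there.
- **(F3)** If $\deg P\le k$ and $|P|\le N$ on $[-1,1]$, then $|P(s)|\le N\,T_k(|s|)$ for $|s|\ge1$.
- **(F4)** The real roots of a nonzero rational polynomial can be enclosed in intervals of length less than 1 in time polynomial in its degree and encoding length.
- **(F5)** If a rational polyhedron has a polynomial-time separation routine, and its dimension and the encoding length of each defining inequality are polynomially bounded, then linear optimization over it takes polynomial time.

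### 7.1 Validity

**Proof of Lemma 1.** It suffices to impose (4) for $p=1,t,\dots,t^k$, so the system in $\mu$ is finite. By Farkas' lemma, it has no nonnegative solution exactly when there are multipliers $c$ and $(p_v)$, with $p_\sigma=p_\tau=0$, such that $c\cdot w<0$ and

$$c\cdot w^a+p_v(t)-p_{v'}(t+\ell_a)\ge0\qquad\forall a=(v,v'),\ \forall t\in I_a.$$

These are the conditions (3). □

**Proof of Theorem 1.** (i) Let $R$ be a $D$-route with $q(R)\le Q$. The load accumulated before each arc $a$ of $R$ belongs to $I_a$. Summing (3) along $R$ at these loads, the left side telescopes to zero. Hence $c\cdot w^R\ge0$.

(ii) Write (2) as $c\cdot w\ge0$. The coefficients are $Q-2q_i$ for $x_{\{i,j\}}$ with $j\in S$ and $i\notin S$ (possibly $i=0$), $-2q_i$ for $y_i$ with $i\in S$, and $-2q_i$ for $z_{ij}$ with $j\in S$. All others are zero.

Put $p_v(t)=Q-2t$ if $v$ maps into the block of a node of $S$, and $p_v=0$ otherwise. We check (3) in each case.

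- On an arc inside a block of $S$, both sides equal $-2\ell_a$.
- On a travel arc from $i\notin S$ into $S$, admissibility gives $t\ge q_i$. The left side is $Q-2t\le Q-2q_i$.
- On a travel arc from $S$ to $i\notin S$, admissibility gives $t\le Q-q_i$. The left side is $2t-Q\le Q-2q_i$.
- On all other arcs, both sides vanish.

(iii) An elementary route of load at most $Q$ serves each customer at most once. It is therefore a $D_0$-route of $q'$-load at most $Q'$. The arguments for (i) and (ii) use only that the demands are nonnegative integers, so they apply to $(q',Q')$. □

### 7.2 Separation

**Proof of Theorem 2.** Compute the intervals $I_a$ by shortest paths. Regard $c$ and the coefficients of the $p_v$ as variables. Then (3) defines a polyhedron of polynomial dimension, and each of its inequalities has polynomial encoding length.

To separate over this polyhedron, we maximize $f(t)=p_{v'}(t+\ell_a)-p_v(t)$ over $I_a$ for each arc $a$ with $I_a\ne\emptyset$. If $f$ is not constant, an integer maximizer is either an endpoint of $I_a$ or lies within distance 1 of a real root of $f'$. By (F4), we obtain $O(k+1)$ candidates in polynomial time.

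By (F5), we can now minimize $c\cdot w$ subject to (3) and $\|c\|_\infty\le1$. Since (3) is homogeneous, the minimum is negative exactly when $w\notin C_k(D)$. In that case a minimizer gives a violated inequality. □

### 7.3 The converse

**Lemma 2** *Let $k\ge1$, $0<\varepsilon\le1$, $B=3Q/2$, $\rho=\varepsilon Q/4$ and $\eta=110\,\varepsilon^{-1}e^{-\varepsilon k/8}$. There is a polynomial $K$ of degree at most $k$, nonnegative on $[-B,B]$, such that*

$$\sum_{s\in\mathbb Z,\ |s|\le B}K(s)=1\qquad\text{and}\qquad\sum_{s\in\mathbb Z,\ \rho<|s|\le B}K(s)\le\eta.$$

**Proof.** Let $\nu=\lfloor k/2\rfloor$ and

$$K_0(s)=1+T_\nu\Big(1+\frac{2(\rho^2-s^2)}{B^2}\Big).$$

For $|s|\le B$, the argument of $T_\nu$ is at least $-1$, so $K_0(s)\ge0$. For $\rho<|s|\le B$, the argument lies in $[-1,1]$, so $K_0(s)\le2$. There are at most $3Q$ integers in the latter range, and they contribute at most $6Q$.

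For $|s|\le\rho/2$, the argument is at least $1+\varepsilon^2/24\ge\cosh(\varepsilon/4)$. By (F1),

$$K_0(s)\ge\tfrac12e^{\nu\varepsilon/4}\ge\tfrac12e^{-1/8}e^{\varepsilon k/8}.$$

There are $2\lfloor\rho/2\rfloor+1\ge\varepsilon Q/8$ such integers.

Divide $K_0$ by its sum over the integers of $[-B,B]$. The tail is then at most $96\,e^{1/8}\varepsilon^{-1}e^{-\varepsilon k/8}\le\eta$. □

**Proof of Theorem 3.** Take $\mu$ from Lemma 1 and $K$ from Lemma 2. Put $m_a=\sum_t\mu_a(t)$, so that $w=\sum_am_aw^a$ and $q(w)=\sum_am_a\ell_a$. Define two intervals

$$W=[-\varepsilon Q/2,\ Q+\varepsilon Q/2],\qquad W^\circ=[-\varepsilon Q/4,\ Q+\varepsilon Q/4].$$

*Step 1. A layered flow.* For each arc $a=(v,v')$ and each integer $s$ with $s\in W$ or $s+\ell_a\in W$, create a copy $(a,s)$ from node $(v,s)$ to node $(v',s+\ell_a)$. We call the second coordinate of a node its *level*. Give the copy the flow

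$$g(a,s)=\sum_{t\in I_a}\mu_a(t)K(s-t).$$

For $t\in I_a$, both $t$ and $t+\ell_a$ lie in $[0,Q]$. Since $s-t=(s+\ell_a)-(t+\ell_a)$, every copy satisfies $|s-t|\le B$. Therefore

$$g(a,s)\ge0,\qquad\sum_sg(a,s)\le m_a.\tag{6}$$

Call a copy *central* if both of its ends have level in $W^\circ$. If $t\in I_a$ and $|s-t|\le\rho$, then the copy $(a,s)$ exists and is central. Lemma 2 gives

$$\sum_{s:\,(a,s)\text{ central}}g(a,s)\ge(1-\eta)m_a,\qquad\sum_{s:\,(a,s)\text{ not central}}g(a,s)\le\eta m_a.\tag{7}$$

*Step 2. Conservation.* Let $v\ne\sigma,\tau$, and let $s$ be an integer in $W$. Every arc entering or leaving $v$ has a copy entering or leaving $(v,s)$, respectively. With $p(t)=K(s-t)$, the inflow of $(v,s)$ is the left side of (4) and its outflow is the right side. Since $\deg p\le k$, the two are equal.

*Step 3. Decomposition.* Call $(v,s)$ a *terminal* if $v\in\{\sigma,\tau\}$ or $s\notin W$. By Step 2, $g$ decomposes into weighted cycles and weighted paths whose ends are terminals and whose inner nodes are not. Levels never decrease along arcs, so the cycles have load zero.

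Call a path *good* if both of its ends have level in $W$, and *bad* otherwise. A good path starts at a copy of $\sigma$ and ends at a copy of $\tau$. It is thus a $D$-route, and its load is at most the length of $W$, which is $(1+\varepsilon)Q$.

Let $w'$ be the weighted sum of the vectors of the good paths. By (6), $w'\le w$.

*Step 4. Demand on bad paths.* Consider a bad path that contains a central copy. Because levels are monotone, its central copies have total load at most the length of $W^\circ$, which is at most $3Q/2$.

The path also has an end with level outside $W$. Between that end and the nearest node of the path with level in $W^\circ$, it uses only non-central copies, and their total load exceeds $\varepsilon Q/4$.

Hence, on every bad path, the central load is at most $6/\varepsilon$ times the non-central load. By (7), the weighted central load is at least $(1-\eta)q(w)$ in total, and the weighted non-central load is at most $\eta\,q(w)$. Consequently,

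$$q(w')\ge(1-\eta)q(w)-\frac6\varepsilon\,\eta\,q(w)\ge\Big(1-\frac{7\eta}{\varepsilon}\Big)q(w).$$

Finally, $7\eta/\varepsilon\le\Theta_k(\varepsilon)$. □

**Proof of Corollary 1.** The upper bound is Theorem 1(i). By Lemma 1, $LB_k$ is the value of a finite linear program. This program is feasible because of the single-customer routes, and bounded because costs are nonnegative.

Apply Theorem 3 to an optimal $w$, for which $q(w)=\sum_iq_i$. For each customer $i$, put $f_i=1-y'_i-\sum_jz'_{ij}\ge0$. Then $\sum_iq_if_i=q(w-w')$.

Adding route $(0,i,0)$ with weight $f_i$ for each customer turns $w'$ into a solution of $LSP(D,(1+\varepsilon)Q)$. The cost of $w'$ is at most $LB_k$, and the added cost is $\sum_i2r_{\{0,i\}}f_i\le\kappa\,q(w-w')$. This proves the lower bound.

The dual of the program for $LB_k$ maximizes $\sum_{i\in V'}u_i$. Its constraints are $u_j\le0$ for $j\in V_F$, and (3) for the linear form

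$$c\cdot w=\sum_er_ex_e+\sum_{(i,j)\in A}(d_{ij}-u_i)z_{ij}-\sum_{i\in V'}u_iy_i.$$

It can be solved as in Section 7.2. By Theorem 1(i), every $D$-route of load at most $Q$ has $c\cdot w^R\ge0$. Thus $u$ is dual feasible for $LSP(D,Q)$. □

### 7.4 The worst-case instances

Both results use the same construction. Take integers $s_1,\dots,s_M,s'_1,\dots,s'_M\in[2,Q-2]$ with

$$\sum_is_i+\sum_is'_i+2M\le MQ.$$

The customers have unit demand and form $3M$ disjoint paths:

- $M$ *left arms*, with $s_1,\dots,s_M$ nodes;
- $M$ *right arms*, with $s'_1,\dots,s'_M$ nodes;
- $M$ two-node *links* $h_jh'_j$.

The two ends of an arm are its *foot* and its *tip*.

Define $w$ as follows. Set $y=1$. Set $x_e=1$ on the edges of the $3M$ paths and on the edges from the depot to the feet. Set $x_e=1/M$ from every left tip to every $h_j$, and from every right tip to every $h'_j$. Set $x_e=0$ elsewhere. Every customer then has degree 2.

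**Lemma 3** *The point $w$ has the following properties.*

*(a) It satisfies (5).*

*(b) If it satisfies the MI inequalities, then it satisfies all KLM inequalities.*

*(c) Let $\mathcal A$ and $\mathcal B$ be disjoint sets of arms, with $|\mathcal A|\ge|\mathcal B|$, such that each arm of $\mathcal A$ has at least $s$ nodes, where $s\ge2$. Suppose that the size of any arm in $\mathcal A$ plus the size of any arm outside $\mathcal B$, possibly the same arm, exceeds $(1+\varepsilon)Q$. Then*

$$\mathrm{loss}(w,\varepsilon)\ge(|\mathcal A|-|\mathcal B|)(s-2)/q(w).$$

**Proof.** (a) Match the left arms, and independently the right arms, to the links uniformly at random. Each outcome partitions the customers into simple cycles through the depot, and the average is $w$. Hence $x(\delta(S))\ge2$ for every nonempty $S\subseteq V_C$.

Each of the $3M$ paths $P$ has $x(\delta(P))=2$. If $S$ meets $P$, submodularity gives

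$$x(\delta(S\cup P))\le x(\delta(S))+2-x(\delta(S\cap P))\le x(\delta(S)).$$

It therefore suffices to check (5) when $S$ is a union of $b$ arms and $l$ links. In that case,

$$\tfrac12x(\delta(S))=b+l-bl/M.$$

If $b\ge M$, this equals $M+(b-M)(1-l/M)\ge M$, while $|S|\le MQ$. If $b<M$, it is at least $\max\{b,l\}$, while $|S|\le b(Q-2)+2l\le Q\max\{b,l\}$. Both lower bounds are integers, so (5) follows.

(b) Fix $S$. Put $\omega_i=1$ for $i\in S$ and $\omega_i=x(S:i)$ for the other customers. Then $x(\delta(S))\ge2\omega_i$ for every customer $i$. For $i\notin S$, this follows from

$$2\le x(\delta(S\cup\{i\}))=x(\delta(S))+2-2x(S:i).$$

Given a surrogate, let $\alpha$ be the $Q$-th largest entry of $q'$, or 0 if there are fewer than $Q$ customers. Let $\beta_i=\max\{q'_i-\alpha,0\}$. Then $q'_i\le\alpha+\beta_i$. Also $\alpha Q+\sum_i\beta_i\le Q'$, because the left side is the total $q'$-demand of a set of at most $Q$ customers. Using MI,

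$$2\sum_iq'_i\omega_i\le2\alpha\sum_i\omega_i+2\sum_i\beta_i\omega_i\le\Big(\alpha Q+\sum_i\beta_i\Big)x(\delta(S))\le Q'x(\delta(S)).$$

(c) Consider a $D_q$-route in the support of $x$ that is not a single-customer route. It cannot reverse direction, and every arm node other than the tip has just two neighbours in the support. So the route first passes through an arm from foot to tip. It then moves among tips and links. Once it steps from a tip into the rest of that arm, it must continue to the depot.

The route thus makes exactly two passes through arms, and its load is at least the sum of their sizes. If its load is at most $(1+\varepsilon)Q$, it passes through $\mathcal B$ at least as often as through $\mathcal A$.

In a combination $w'\le w$, the passes through any one arm have total weight at most 1. The passes through $\mathcal A$ therefore have total weight at most $|\mathcal B|$. Arm nodes other than feet and tips are served only by passes. Hence at least $(|\mathcal A|-|\mathcal B|)(s-2)$ units of demand are lost. □

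**Proof of Proposition 1.** Take $M=3$, $Q=3L+3$, and arm sizes $2L,2L,2$ on each side. There are $8L+10\le3Q$ customers.

Pair each short arm with a uniformly random long arm of the opposite side, and pair the two remaining long arms. Assign the three pairs to the links uniformly at random. The resulting elementary routes have loads $2L+4$, $2L+4$ and $4L+2$, and the expected sum of their vectors is $w$.

Conditional on an edge being used, the expected load of its route is:

- $\frac12(2L+4)+\frac12(4L+2)=Q$, if the edge meets a long arm;
- $2L+4\le Q$, if it meets a short arm;
- $(8L+10)/3\le Q$, if it is the edge of a link.

This proves (ii).

By Theorem 1, each of these routes $R$ satisfies (2) with $Q$ replaced by $q(R)$. Sum these inequalities with weights $\xi_R$ and apply (ii) to the edges of $\delta(S)$. This shows that $w$ satisfies MI, and Lemma 3(a,b) gives (i).

For (iii), note that $4L>5Q/4$. Apply Lemma 3(c) with the four long arms as $\mathcal A$ and the two short arms as $\mathcal B$. The loss is at least $(4L-4)/(8L+10)$, which is at least $4/9$ for $L\ge19$. □

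**Proof of Theorem 4.** Choose an integer $m\ge\max\{2k^2,2/\varepsilon\}$, and set $Q=10m$ and $g=\lfloor5\varepsilon m\rfloor+2$. Then

$$2g>\varepsilon Q+2,\qquad g\le6\varepsilon m\le m/5.$$

Let $J_-=[5m,7m-g]$ and $J_+=[7m+g,9m]$. Let $X$ be the set of integers in $J_-\cup J_+$, and let $\chi$ be the indicator function of $J_+$. Put

$$\gamma=\min_{\deg P\le k}\ \max_{t\in X}|P(t)-\chi(t)|.$$

*Step 1. We show that $\gamma\ge e^{-18\varepsilon k}/12$.* We may assume $\gamma\le1/4$. Let $P$ attain the minimum, and let $N$ be the maximum of $|P-\chi|$ on one of the two intervals.

The interval has length at least $2k^2$, so $|P'|\le N$ on it by (F2). Each of its points is within $1/2$ of one of its integers. Hence $N\le\gamma+N/2$, that is, $N\le2\gamma\le1/2$.

It follows that $f=P(1-P)$ satisfies $|f|\le3\gamma$ on $J_-\cup J_+$. It also follows that $P(t_0)=1/2$ for some $t_0\in[7m-g,7m+g]$. Define a polynomial $F$ of degree at most $k$ by

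$$F(u^2)=\tfrac12\big(f(t_0+u)+f(t_0-u)\big).$$

Then $F(0)=1/4$. Let $b_1=2g$ and $b_2=2m-g$. For $u\in[b_1,b_2]$ we have $t_0+u\in J_+$ and $t_0-u\in J_-$, so $|F|\le3\gamma$ on $[b_1^2,b_2^2]$. By (F3) and (F1),

$$\frac14\le3\gamma\,T_k\Big(\frac{b_2^2+b_1^2}{b_2^2-b_1^2}\Big)\le3\gamma\Big(\frac{b_2+b_1}{b_2-b_1}\Big)^k=3\gamma\Big(1+\frac{4g}{2m-3g}\Big)^k\le3\gamma\,e^{18\varepsilon k}.$$

*Step 2. The instance.* By LP duality, there is a rational vector $\psi$ on $X$ such that

$$\sum_t|\psi(t)|\le1,\qquad\sum_t\psi(t)\chi(t)=\gamma,\qquad\sum_t\psi(t)p(t)=0\quad(\deg p\le k).$$

Taking $p=1$ shows that the positive and negative parts of $\psi$ have the same mass, which is at most $1/2$. Clearing denominators turns them into two lists $t_1,\dots,t_M$ and $t'_1,\dots,t'_M$ of elements of $X$. These satisfy

$$\sum_ip(t_i)=\sum_ip(t'_i)\qquad(\deg p\le k)\tag{8}$$

and

$$|\{i:t_i\in J_+\}|-|\{i:t'_i\in J_+\}|\ge2\gamma M.\tag{9}$$

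Use the construction with $s_i=t_i$ and $s'_i=Q-2-t'_i$. All these sizes lie in $[2,Q-2]$. By (8) with $p(t)=t$, there are exactly $MQ$ customers.

*Step 3. The point lies in $C_k(D_q)$.* Take any $c$ and $(p_v)$ satisfying (3). Let $v_j$ be the exit node of $h'_j$ in $D_q$ with recorded predecessor $h_j$. For each pair $i,j$, consider two walks.

- The first goes from $\sigma$ through left arm $i$ and link $j$ to $v_j$, starting at load 0. Its loads are admissible, because it can return directly to the depot with load $t_i+2\le Q$.
- The second goes from $v_j$ through right arm $i$ to $\tau$, starting at load $t'_i+2$. Its loads are admissible, because $\lambda^-(v_j)\le2$ and it ends at load $Q$.

With weight $1/M$ each, the vectors of these $2M^2$ walks sum to $w$. Summing (3) along them and applying (8) gives

$$c\cdot w\ge\frac1M\sum_j\sum_i\big(p_{v_j}(t_i+2)-p_{v_j}(t'_i+2)\big)=0.$$

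Thus $w\in C_k(D_q)$. By Theorem 1(ii) and Lemma 3(a,b), $w$ also satisfies the KLM inequalities and (5).

*Step 4. The loss.* Let $\mathcal A$ consist of the left arms with $t_i\in J_+$, and $\mathcal B$ of the right arms with $t'_i\in J_+$.

An arm of $\mathcal A$ together with any left arm has at least $12m>(1+\varepsilon)Q$ nodes. Together with a right arm outside $\mathcal B$, it has at least $Q-2+2g>(1+\varepsilon)Q$ nodes. Lemma 3(c), with $s=7m+g$, and (9) now give

$$\mathrm{loss}(w,\varepsilon)\ge\frac{2\gamma M\cdot7m}{10mM}=\frac75\gamma\ge\frac19e^{-18\varepsilon k}.\qquad\square$$
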